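# A Short Proof of Low-Rank Recovery from Binary Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart and Lynch proved that low-rank matrices can be recovered from noisy binary Gaussian measurements, by hard singular value thresholding or by semidefinite programming, and that adaptive thresholds make the error exponentially small. This note gives a shorter proof of their result, including the restricted isometry property on which it rests and all the intermediate recovery theorems. The proof needs no covering numbers, symmetrization, contraction principle, or splitting of singular values into blocks. It uses a one-line comparison inequality, the parallelogram identity, and the intermediate value theorem. The only probabilistic theorem taken for granted is Gaussian concentration.

*Key words and phrases:* one-bit compressive sensing, low-rank recovery, restricted isometry property, nuclear norm minimization, adaptive thresholds.

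*AMS classification:* 94A12, 60B20, 90C22.

## 1 Introduction

An unknown low-rank matrix $\mathbf X\in\mathbb R^{n\times n}$ is to be reconstructed from the $m$ bits

$$\mathbf y=\operatorname{sgn}(\mathcal A\mathbf X+\mathbf e-\boldsymbol\tau)\in\{\pm1\}^m,\qquad (\mathcal A\mathbf Z)_i:=\langle\mathbf A_i,\mathbf Z\rangle_F. \tag{1}$$

The matrices $\mathbf A_i$ and the thresholds $\boldsymbol\tau$ are known. The prequantization error $\mathbf e$ is unknown and may be adversarial. Foucart and Lynch [6, Theorem 8] showed that Gaussian matrices and adaptive thresholds allow all bounded matrices of rank at most $r$ to be recovered with an error exponentially small in $m/(nr)$. Their proof passes through a restricted isometry property [6, Theorem 1], two guarantees for the direction of $\mathbf X$ [6, Theorems 2 and 4], and a guarantee for $\mathbf X$ itself [6, Theorem 6]. We reprove all five results.

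The shortest earlier route that we know of has two parts. For the restricted isometry property, one replaces the two covering arguments of [6] by the proof of Plan and Vershynin [12, Lemma 2.1], which combines symmetrization, the Ledoux–Talagrand contraction principle, and Gaussian concentration (see also Schechtman [13]). For recovery, one follows the deterministic arguments of Foucart [5], as is done in [4] and [6]. We keep this division and simplify both parts:

- symmetrization and contraction are together replaced by the one-line inequality (5);
- both algorithms are analyzed with one lemma, a form of the midpoint argument of [12, Section 3], so the projection estimates used for hard thresholding in [6] disappear;
- the effective rank of the semidefinite solution is controlled by continuity along a segment, instead of the sort-and-split estimates in [6, Lemma 5] and [4, Lemma 4.6].

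Section 2 proves the restricted isometry property, and Section 3 treats the direction of $\mathbf X$. The simplifications lie in these two sections. Section 4 recovers the magnitude by the augmentation device of [2, 6, 8], and explains two small corrections needed in the statement of [6, Theorem 6]. Section 5 concludes with the iteration of [1, 6], which is unchanged.

We first fix some conventions. Rectangular matrices are handled by padding with zeros. A *unit* matrix has Frobenius norm one, $\|\cdot\|_*$ is the nuclear norm, and $H_r(\mathbf Z)$ is a best Frobenius approximant to $\mathbf Z$ of rank at most $r$. We say that $\mathbf Z$ has *effective rank at most* $r$ if $\|\mathbf Z\|_*\le\sqrt r\|\mathbf Z\|_F$. This is the meaning used in the proofs of [6], whose printed definition omits a square. By the Cauchy–Schwarz inequality, it covers all matrices of rank at most $r$. Throughout, $r\ge1$ is an integer and $\delta\in(0,1)$.

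## 2 The Restricted Isometry Property

As in [6], the map $\mathcal A$ is said to satisfy $\mathrm{MRRIP}(r,\delta)$ if

$$(1-\delta)\|\mathbf Z\|_F\le\|\mathcal A\mathbf Z\|_1\le(1+\delta)\|\mathbf Z\|_F \tag{2}$$

for all $\mathbf Z$ of rank at most $r$. It satisfies $\mathrm{MRRIP}^{\rm eff}(r,\delta)$ if (2) holds for all $\mathbf Z$ of effective rank at most $r$. We call $\mathcal A$ a *Gaussian map* if the entries of $\mathbf A_1,\dots,\mathbf A_m$ are independent centered Gaussian variables with standard deviation $\sqrt{\pi/2}/m$. In that case $\mathbb E|\langle\mathbf A_i,\mathbf Z\rangle_F|=1/m$ for every unit $\mathbf Z$.

**Theorem 1.** If $m\ge128\pi\,\delta^{-2}nr$, then a Gaussian map satisfies $\mathrm{MRRIP}^{\rm eff}(r,\delta)$, and hence $\mathrm{MRRIP}(r,\delta)$, with failure probability at most $2\exp(-\delta^2m/(4\pi))$.

**Remark.** The proof in [6] gives the powers $\delta^{-3}$ for rank and $\delta^{-5}$ for effective rank. It is noted there that $\delta^{-2}$ follows from [12] or [13].

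We use two standard facts.

**(G1)** If $f$ is $L$-Lipschitz for the Euclidean norm and $\mathbf g$ is a standard Gaussian vector, then $\mathbb P(f(\mathbf g)>\mathbb Ef(\mathbf g)+u)\le\exp(-u^2/(2L^2))$ for all $u>0$ [7, Theorem 8.40].

**(G2)** An $n\times n$ standard Gaussian matrix $\mathbf G$ satisfies $\mathbb E\|\mathbf G\|_{2\to2}\le4\sqrt n$.

The second fact is classical, even with the constant $2$ [3]. It also follows from the next lemma, as we show at the end of the section.

**Lemma 2.** Let $K$ be a nonempty compact subset of a Euclidean space. Let $\mathbf a_1,\dots,\mathbf a_m$ be independent, symmetric, integrable random vectors with $\mathbb E|\langle\mathbf a_i,\mathbf z\rangle|=\mu$ for all $i$ and all $\mathbf z\in K$. Then, for $s\in\{\pm1\}$,

$$\mathbb E\max_{\mathbf z\in K}\ \sum_{i=1}^m s\big(|\langle\mathbf a_i,\mathbf z\rangle|-\mu\big)\le\mathbb E\max_{\mathbf z\in K}\ \sum_{i=1}^m2\langle\mathbf a_i,\mathbf z\rangle. \tag{3}$$

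*Proof.* We replace the summands on the left by those on the right, one at a time. Conditioning on all vectors except the current one, $\mathbf a$, it suffices to show that

$$\mathbb E\max_{\mathbf z\in K}\big[h(\mathbf z)+s(|\langle\mathbf a,\mathbf z\rangle|-\mu)\big]\le\mathbb EM(\mathbf a),\qquad M(\mathbf a):=\max_{\mathbf z\in K}\big[h(\mathbf z)+2\langle\mathbf a,\mathbf z\rangle\big], \tag{4}$$

for every deterministic continuous function $h$. Let $\mathbf z_0$ maximize $h$ on $K$. For every $\mathbf z\in K$,

$$h(\mathbf z)+s\big(|\langle\mathbf a,\mathbf z\rangle|-|\langle\mathbf a,\mathbf z_0\rangle|\big)\le\frac{h(\mathbf z)+h(\mathbf z_0)}2+|\langle\mathbf a,\mathbf z-\mathbf z_0\rangle|\le\frac{M(\mathbf a)+M(-\mathbf a)}2. \tag{5}$$

For the last step, test one of the two maxima at $\mathbf z$ and the other at $\mathbf z_0$, according to the sign of $\langle\mathbf a,\mathbf z-\mathbf z_0\rangle$. Now maximize over $\mathbf z$ and take expectations. We have $\mathbb E|\langle\mathbf a,\mathbf z_0\rangle|=\mu$ because $\mathbf z_0$ does not depend on $\mathbf a$, and $\mathbb EM(-\mathbf a)=\mathbb EM(\mathbf a)$ by symmetry. This gives (4). □

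Inequality (3) is a known consequence of symmetrization and contraction, and the idea of changing one summand at a time comes from proofs of the contraction principle [9, Theorem 4.12], [10]. The shortcut here is the comparison with $\mathbf z_0$, which handles the mean and the absolute value in one step.

*Proof of Theorem 1.* Set

$$K=\{\mathbf Z:\|\mathbf Z\|_F=1,\ \|\mathbf Z\|_*\le\sqrt r\},\qquad D_s=\max_{\mathbf Z\in K}s(\|\mathcal A\mathbf Z\|_1-1).$$

By homogeneity, we need $D_s\le\delta$ for both signs $s$. The sum $\sum_i\mathbf A_i$ is distributed as $L\mathbf G$ with $L=\sqrt{\pi/(2m)}$. Lemma 2, the inequality $\langle\mathbf G,\mathbf Z\rangle_F\le\|\mathbf G\|_{2\to2}\|\mathbf Z\|_*$, and (G2) give

$$\mathbb ED_s\le2L\sqrt r\,\mathbb E\|\mathbf G\|_{2\to2}\le8L\sqrt{nr}\le\delta/2.$$

Replacing the $\mathbf A_i$ by matrices $\mathbf A_i'$ changes $D_s$ by at most $\sum_i\|\mathbf A_i-\mathbf A_i'\|_F$. By the Cauchy–Schwarz inequality, $D_s$ is therefore an $L$-Lipschitz function of the standardized entries. Thus (G1) yields $\mathbb P(D_s>\delta)\le\exp(-\delta^2m/(4\pi))$ for each sign. □

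**Remark (proof of (G2)).** Apply Lemma 2 to the rows $\mathbf g_i$ of $\mathbf G$, with $K$ the unit sphere of $\mathbb R^n$ and $\mu=\sqrt{2/\pi}$. This gives

$$\mathbb E\max_{\mathbf z\in K}\|\mathbf G\mathbf z\|_1\le\mu n+2\,\mathbb E\Big\|\sum_i\mathbf g_i\Big\|_2\le(\mu+2)n.$$

Multiplying $\mathbf G$ on the left by an independent uniform orthogonal matrix preserves its law. Testing at a top right singular vector of $\mathbf G$ then shows that the left-hand side is at least $\mathbb E\|\mathbf G\|_{2\to2}\,\mathbb E\|\boldsymbol\theta\|_1$, where $\boldsymbol\theta$ is uniform on $K$. Finally, $\mathbb E\|\boldsymbol\theta\|_1=\mathbb E\|\mathbf g_1\|_1/\mathbb E\|\mathbf g_1\|_2\ge\mu\sqrt n$. Hence $\mathbb E\|\mathbf G\|_{2\to2}\le(1+2/\mu)\sqrt n\le4\sqrt n$.

## 3 Recovering the Direction

This section is deterministic. A unit matrix $\mathbf X$ is observed through $\mathbf y=\operatorname{sgn}(\mathcal A\mathbf X+\mathbf e)$. As in [11], we measure agreement with the data by the linear functional

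$$\varphi(\mathbf Z):=\langle\mathbf y,\mathcal A\mathbf Z\rangle=\langle\mathcal A^*\mathbf y,\mathbf Z\rangle_F.$$

We always have $\varphi(\mathbf Z)\le\|\mathcal A\mathbf Z\|_1$. Moreover, if (2) holds for $\mathbf X$, then

$$\varphi(\mathbf X)=\|\mathcal A\mathbf X+\mathbf e\|_1-\langle\mathbf y,\mathbf e\rangle\ge1-\delta-2\|\mathbf e\|_1. \tag{6}$$

The outputs below can vanish only when the stated error bounds are at least $2$, and so are trivial. In that case, any unit matrix may serve as the normalized output.

### 3.1 By hard thresholding

The first estimator is $\mathbf X^{\rm ht}:=H_r(\mathcal A^*\mathbf y)$. The following is [6, Theorem 2] with smaller constants.

**Theorem 3.** If $\mathcal A$ satisfies $\mathrm{MRRIP}(2r,\delta)$ and the unit matrix $\mathbf X$ has rank at most $r$, then

$$\left\|\mathbf X-\frac{\mathbf X^{\rm ht}}{\|\mathbf X^{\rm ht}\|_F}\right\|_F\le4\sqrt{\delta+\|\mathbf e\|_1}.$$

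We use the midpoint argument of [12], with equality of signs relaxed to a lower bound on $\varphi$. In this form it serves both estimators.

**Lemma 4.** Let $\mathbf X,\mathbf Z$ be unit matrices with $\varphi(\mathbf X),\varphi(\mathbf Z)\ge1-\varepsilon$. If (2) holds for $\mathbf X+\mathbf Z$, then $\|\mathbf X-\mathbf Z\|_F^2\le8(\delta+\varepsilon)$.

*Proof.* With $b=\|\mathbf X+\mathbf Z\|_F\le2$, we have $2-2\varepsilon\le\varphi(\mathbf X+\mathbf Z)\le(1+\delta)b\le b+2\delta$. The parallelogram identity gives $\|\mathbf X-\mathbf Z\|_F^2=(2+b)(2-b)\le8(\delta+\varepsilon)$. □

*Proof of Theorem 3.* We may assume $\delta+\|\mathbf e\|_1<1/4$. Then $\mathcal A^*\mathbf y\ne\mathbf 0$ by (6), so $\mathbf X^{\rm ht}\ne\mathbf 0$. The squared distance from $\mathcal A^*\mathbf y$ to the line spanned by a unit matrix $\mathbf W$ is $\|\mathcal A^*\mathbf y\|_F^2-\varphi(\mathbf W)^2$, attained at $\varphi(\mathbf W)\mathbf W$. Hence $\mathbf Z=\mathbf X^{\rm ht}/\|\mathbf X^{\rm ht}\|_F$ maximizes $\varphi$ among unit matrices of rank at most $r$. In particular, $\varphi(\mathbf Z)\ge\varphi(\mathbf X)$. Since $\mathbf X+\mathbf Z$ has rank at most $2r$, Lemma 4 applies with $\varepsilon=\delta+2\|\mathbf e\|_1$. □

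### 3.2 By nuclear norm minimization

Given a noise bound $\eta\ge\|\mathbf e\|_1$, let $\mathbf X^{\rm sdp}$ be the matrix part of any solution of the semidefinite program of [6],

$$\underset{\mathbf Z,\,\mathbf w}{\text{minimize}}\ \|\mathbf Z\|_*\quad\text{subject to}\quad y_i(\mathcal A\mathbf Z+\mathbf w)_i\ge0\ \text{ for all }i,\quad\|\mathcal A\mathbf Z+\mathbf w\|_1=1,\quad\|\mathbf w\|_1\le\tfrac{10}7\eta. \tag{7}$$

The next result is [6, Theorem 4], with the order $16r$ lowered to $6r$.

**Theorem 5.** If $\mathcal A$ satisfies $\mathrm{MRRIP}^{\rm eff}(6r,\delta)$ and the unit matrix $\mathbf X$ has effective rank at most $r$, then

$$\left\|\mathbf X-\frac{\mathbf X^{\rm sdp}}{\|\mathbf X^{\rm sdp}\|_F}\right\|_F\le5\sqrt{\delta+\eta}.$$

*Proof.* We may assume $\delta+\eta<1/6$. Write $\mathbf S=\mathbf X^{\rm sdp}$ and $\omega=10\eta/7$. Since $\rho:=\|\mathcal A\mathbf X+\mathbf e\|_1\ge1-\delta-\eta>5/6$, the pair $(\mathbf X,\mathbf e)/\rho$ is feasible in (7). A minimizer therefore exists, and minimality and the constraints give

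$$\|\mathbf S\|_*\le\tfrac65\sqrt r,\qquad\varphi(\mathbf S)\ge1-\omega,\qquad\|\mathcal A\mathbf S\|_1\le1+\omega. \tag{8}$$

By (6) and (8), every $\mathbf M$ on the segment from $\mathbf X$ to $\mathbf S$ satisfies

$$\|\mathbf M\|_*\le\tfrac65\sqrt r\le\tfrac12\sqrt{6r},\qquad\|\mathcal A\mathbf M\|_1\ge\varphi(\mathbf M)\ge1-\delta-2\eta>\tfrac23.$$

No such $\mathbf M$ has $\|\mathbf M\|_F=1/2$. Otherwise its effective rank would be at most $6r$, and (2) would give $\|\mathcal A\mathbf M\|_1\le(1+\delta)/2<2/3$. Since $\|\mathbf X\|_F=1$, continuity forces $\|\mathbf M\|_F>1/2$ on the whole segment. Every point of the segment thus has effective rank at most $6r$.

Let $\mathbf Z=\mathbf S/\|\mathbf S\|_F$. Applying (2) to $\mathbf S$ and using (8), we obtain

$$\varphi(\mathbf Z)\ge(1-\delta)\frac{1-\omega}{1+\omega}\ge1-\delta-2\omega\ge1-\delta-3\eta.$$

The matrix $\mathbf X+\mathbf Z$ is a positive multiple of a point of the segment, so it also satisfies (2). Lemma 4 with $\varepsilon=\delta+3\eta$ yields $\|\mathbf X-\mathbf Z\|_F^2\le16\delta+24\eta\le25(\delta+\eta)$. □

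## 4 Recovering the Magnitude

Suppose now that $\|\mathbf X\|_F\le\gamma$ for a known $\gamma>0$. Take a Gaussian map $\widetilde{\mathcal A}$ on $\mathbb R^{(n+1)\times(n+1)}$, and write

$$\widetilde{\mathbf A}_i=\begin{bmatrix}\mathbf A_i&*\\ *&-\tau_i/\gamma\end{bmatrix},\qquad\widetilde{\mathbf X}=\begin{bmatrix}\mathbf X&\mathbf 0\\ \mathbf 0&\gamma\end{bmatrix}. \tag{9}$$

This defines a Gaussian map $\mathcal A$ and independent Gaussian thresholds with standard deviation $\gamma\sqrt{\pi/2}/m$, exactly as in [6]. The measurements (1) become $\mathbf y=\operatorname{sgn}(\widetilde{\mathcal A}\widetilde{\mathbf X}+\mathbf e)$.

Given $\eta\ge\|\mathbf e\|_1$, apply to $(\widetilde{\mathcal A},\mathbf y)$ either hard thresholding with rank $r+1$, or the program (7) with noise bound $\eta/\gamma$. Let $\mathbf X^\circ$ be the upper left $n\times n$ block of the output and $x^\circ$ its lower right entry. The estimate of $\mathbf X$ is

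$$\widehat{\mathbf X}:=\gamma\,\mathbf X^\circ/x^\circ. \tag{10}$$

Hard thresholding does not use $\eta$, so for that method one may take $\eta=\|\mathbf e\|_1$ below.

**Theorem 6.** There are absolute constants $C,c>0$ with the following property. If $m\ge C\delta^{-2}nr$, then, outside an event of probability at most $2\exp(-c\delta^2m)$, both estimates (10) are well defined and satisfy

$$\|\mathbf X-\widehat{\mathbf X}\|_F\le\gamma\sqrt\delta+20\sqrt{\eta\gamma} \tag{11}$$

whenever $\operatorname{rank}(\mathbf X)\le r$, $\|\mathbf X\|_F\le\gamma$, and $\|\mathbf e\|_1\le\eta\le\gamma/500$.

*Proof.* Put $\delta'=\delta/500$. By Theorem 1, $\widetilde{\mathcal A}$ satisfies $\mathrm{MRRIP}^{\rm eff}(6(r+1),\delta')$ with the required probability. Let $N=\|\widetilde{\mathbf X}\|_F\in[\gamma,\sqrt2\gamma]$. Apply Theorem 3 or 5 to $\widetilde{\mathbf X}/N$, whose measurement error $\mathbf e/N$ has $\ell_1$-norm at most $\eta/\gamma$. The output is nonzero, and its normalization lies within

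$$\varepsilon:=5\sqrt{\delta'+\eta/\gamma}<1/3$$

of $\widetilde{\mathbf X}/N$. Rescale the output to have norm $N$, which does not change (10). Then $\mathbf E=\mathbf X^\circ-\mathbf X$ and $t=x^\circ-\gamma$ satisfy $\|\mathbf E\|_F^2+t^2\le2\varepsilon^2\gamma^2$. In particular $x^\circ>\gamma/2$, and

$$\|\widehat{\mathbf X}-\mathbf X\|_F=\frac{\|\gamma\mathbf E-t\mathbf X\|_F}{x^\circ}\le2(\|\mathbf E\|_F+|t|)\le4\varepsilon\gamma\le\gamma\sqrt\delta+20\sqrt{\eta\gamma}.\qquad\square$$

**Remark.** Apart from the better power of $\delta$, this differs from the printed statement of [6, Theorem 6] in two ways. Both changes are necessary.

(i) The noise must be small relative to $\gamma$. This assumption appears in [6] only within the proof, at equation (64). To see that it is needed, take $\mathbf X=\mathbf 0$ and $\mathbf e=\widetilde{\mathcal A}(\gamma\mathbf W-\widetilde{\mathbf X})$, where $\mathbf W$ is a unit rank-one matrix supported in the upper left block. Then $\|\mathbf e\|_1\le2\gamma$ and $\mathbf y=\operatorname{sgn}(\widetilde{\mathcal A}\mathbf W)$. By Theorem 3, the hard thresholding estimate (10) is either undefined or has norm at least $\gamma(1-4\sqrt{\delta'})/(4\sqrt{\delta'})$, which is unbounded as $\delta\to0$.

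To cover all noise levels, project $\widehat{\mathbf X}$ onto the Frobenius ball of radius $\gamma$, and return $\mathbf 0$ if it is undefined. The projection cannot increase the error, and it caps the error at $2\gamma$. So (11) then holds for every $\eta$, with $45$ in place of $20$.

(ii) The program must receive the relative noise bound $\eta/\gamma$, whereas [6, (59)] has $\eta$. The two agree when $\gamma=1$. With the unscaled bound, $(\mathbf 0,\mathbf y/m)$ is a minimizer as soon as $\eta\ge7/10$, however large $\gamma$ is.

## 5 Exponential Accuracy from Adaptive Thresholds

Divide the $m=qT$ measurements into batches of size $q$, indexed by $t=0,\dots,T-1$, and put $\gamma_t=2^{-t}\gamma$. For each batch, draw an independent augmented Gaussian map with $q$ measurements. Through (9), with $\gamma_t$ in place of $\gamma$, it defines a map $\mathcal A^{(t)}$ and a vector of Gaussian thresholds, which we denote by $\boldsymbol\xi^{(t)}$.

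Starting from $\mathbf X^{(0)}=\mathbf 0$, the procedure of [6] uses the thresholds $\boldsymbol\tau^{(t)}=\mathcal A^{(t)}\mathbf X^{(t)}+\boldsymbol\xi^{(t)}$. It therefore observes

$$\mathbf y^{(t)}=\operatorname{sgn}\big(\mathcal A^{(t)}(\mathbf X-\mathbf X^{(t)})+\mathbf e^{(t)}-\boldsymbol\xi^{(t)}\big). \tag{12}$$

Let $\nu=160^{-2}$, and let $\mathbf R^{(t)}$ be either estimate (10), computed from $\mathbf y^{(t)}$ with $(2r,\gamma_t,\nu\gamma_t)$ in place of $(r,\gamma,\eta)$. The next iterate is

$$\mathbf X^{(t+1)}=H_r(\mathbf X^{(t)}+\mathbf R^{(t)}).$$

We can now prove [6, Theorem 8].

**Theorem 7.** There are absolute constants $C,c,c'>0$ with the following property. If $q=\lceil Cnr\rceil$, then, outside an event of probability at most $2T\exp(-c'q)$,

$$\|\mathbf X-\mathbf X^{(T)}\|_F\le2^{-T}\gamma\le\gamma\exp\Big(-c\,\frac m{nr}\Big)$$

for all $\mathbf X$ with $\operatorname{rank}(\mathbf X)\le r$ and $\|\mathbf X\|_F\le\gamma$, and all errors with $\|\mathbf e^{(t)}\|_1\le\nu\gamma/2^t$ for each $t$.

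*Proof.* For $C$ large enough, a union bound shows that, with the stated probability, the conclusion of Theorem 6 holds in every batch with rank $2r$ and $\delta=1/64$. That conclusion is uniform in the matrix and the error, so it applies to residuals that depend on earlier batches.

We show by induction that $\|\mathbf X-\mathbf X^{(t)}\|_F\le\gamma_t$. This holds for $t=0$. If it holds for some $t<T$, then (11) applies to the residual $\mathbf X-\mathbf X^{(t)}$ in (12), which has rank at most $2r$. Thus $\mathbf V=\mathbf X^{(t)}+\mathbf R^{(t)}$ satisfies

$$\|\mathbf X-\mathbf V\|_F\le\big(\tfrac18+20\sqrt\nu\big)\gamma_t=\gamma_t/4.$$

Since $\mathbf X$ has rank at most $r$, we have $\|\mathbf V-H_r(\mathbf V)\|_F\le\|\mathbf V-\mathbf X\|_F$. The triangle inequality gives $\|\mathbf X-\mathbf X^{(t+1)}\|_F\le\gamma_t/2=\gamma_{t+1}$, completing the induction. Finally, $T=m/q\ge m/((C+1)nr)$, so we may take $c=\ln2/(C+1)$. □

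## References

[1] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters. *Exponential decay of reconstruction error from binary measurements of sparse signals.* IEEE Transactions on Information Theory 63.6 (2017): 3368–3385.

[2] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters. *One-bit compressive sensing of dictionary-sparse signals.* Information and Inference 7.1 (2018): 83–104.

[3] K. R. Davidson and S. J. Szarek. *Local operator theory, random matrices and Banach spaces.* In: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland (2001): 317–366.

[4] S. Dirksen, H. C. Jung, and H. Rauhut. *One-bit compressed sensing with partial Gaussian circulant matrices.* arXiv:1710.03287 (2017).

[5] S. Foucart. *Flavors of compressive sensing.* In: Approximation Theory XV: San Antonio 2016, Springer (2017): 61–104.

[6] S. Foucart and R. G. Lynch. *Recovering low-rank matrices from binary measurements.* Inverse Problems and Imaging 13.4 (2019): 703–720. Numbering and comments here refer to the authors' preprint.

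[7] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser (2013).

[8] K. Knudson, R. Saab, and R. Ward. *One-bit compressive sensing with norm estimation.* IEEE Transactions on Information Theory 62.5 (2016): 2748–2758.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer (1991).

[10] R. Meir and T. Zhang. *Generalization error bounds for Bayesian mixture algorithms.* Journal of Machine Learning Research 4 (2003): 839–860.

[11] Y. Plan and R. Vershynin. *Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach.* IEEE Transactions on Information Theory 59.1 (2013): 482–494.

[12] Y. Plan and R. Vershynin. *Dimension reduction by random hyperplane tessellations.* Discrete & Computational Geometry 51.2 (2014): 438–461.

[13] G. Schechtman. *Two observations regarding embedding subsets of Euclidean spaces in normed spaces.* Advances in Mathematics 200.1 (2006): 125–135.
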